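\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\dirac}{\boldsymbol\delta}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\inv}{inv}

\title{A Short Convergence Proof for Three-timescale Q-Learning\\ in Mean Field Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angiuli, Fouque, Lauri\`ere and Zhang study a three-timescale Q-learning algorithm for Mean Field Control Games (MFCG) in an idealized, a synchronous and an asynchronous version. Under their hypotheses on the model, we obtain convergence in all three settings from one deterministic lemma, applied once per timescale. The proof rests on a Doeblin inequality, the Arzel\`a--Ascoli theorem and martingale convergence. It uses no theorem of stochastic approximation, no Lyapunov function and no Lipschitz bound on the equilibria. We also recover their accuracy bounds. Two of their statements are false as printed: the asynchronous theorem allows learning rates that bias the limit, and a solution of the Bellman equation need not solve the MFCG. For each we give a two-state counterexample and prove a corrected statement.
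\end{abstract}

\section{Introduction}

\subsection{Background}

A mean field control game describes many large groups whose members cooperate within their group and compete with the other groups. The model and a three-timescale Q-learning method for it come from \cite{ADFLL}, which extends the two-timescale method of \cite{AFL}, analysed in \cite{AFLZ23}. Our subject is the main result of \cite{AFLZ}, cited below as AFLZ: the three-timescale method converges to the point selected by three nested ordinary differential equations (ODEs).

AFLZ prove a series of Lipschitz estimates and then invoke the two-timescale theorem of \cite{Borkar97} and the asynchronous theory of \cite{Borkar98} and \cite{KB}. The closest complete argument for three timescales that we know is \cite[Theorem 3.2]{DB}. It treats synchronous updates, using a Gronwall tracking estimate and the description of limit sets by chain transitivity that goes back to \cite{Benaim}. Like \cite{Borkar97}, it requires each equilibrium to be Lipschitz in the slower variables, which AFLZ do not establish for the Q-table under their main hypotheses. Lipschitz equilibria are also assumed in \cite{MCLZ}, which treats two timescales with Markov noise. For two timescales and constant rates, \cite{ALWX} give a Lyapunov analysis.

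We avoid tracking estimates altogether. Every limit point of the iterates lies on a solution of the ODE with a bounded infinite past, and the only such solution is the equilibrium. This needs only continuity, so it can be repeated from one timescale to the next. It also sees only the total step taken during a window of time, so it covers asynchronous updates at no extra cost. The results compare with AFLZ as follows.
\begin{itemize}
\item Their Theorems 4.10 and 4.18 (idealized and synchronous convergence) and 4.15 (accuracy) are proved in full, as Theorems \ref{th:main}, \ref{th:sync} and \ref{th:accuracy}. Synchronous samples are drawn from the current distributions, as in their equations (7)--(8).
\item Their Theorem 4.24 (asynchronous convergence) is false as printed. Theorem \ref{th:async} keeps its updates, its hypotheses on the model and its conclusion, and changes the condition on the learning rates. We give explicit model-free rates that always meet the new condition.
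\item Their Theorem 4.16 is also false as printed. The policy obtained solves their Bellman equation (Theorem \ref{th:bellman}), but it need not be a best response.
\end{itemize}

The ingredients are classical. Extracting two-sided limit paths is the method of \cite{KC} and \cite[Chapter 5]{KY}, also used in \cite{MCLZ}. Comparing the cumulated steps of different coordinates comes from \cite{Borkar98}. The Doeblin inequality and the perturbation argument for accuracy are in AFLZ. Our explicit rates are close in spirit to the real-time scaling of \cite[Chapter 12]{KY} and to the lazy updates of \cite{LLZ}. What we add is the reduction to one lemma, the corrected rates and the counterexamples.

\subsection{Structure of the Paper}

Sections \ref{sec:model} and \ref{sec:algos} set out the model and the algorithms. Section \ref{sec:conv} contains the whole proof, and Section \ref{sec:examples} the counterexamples. The appendices treat further learning rates and are not used elsewhere.

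\section{Model and MFCG Formulation}\label{sec:model}

\subsection{Model and Notations}

The state space $\X$ and the action space $\A$ are finite, and $I=\X\times\A$. We write $\Delta$ for the set of probability row vectors on $\X$ and $\dirac(x)$ for the point mass at $x$. The kernel $p(\cdot|x,a,\mu,\nu)$ and the cost $f(x,a,\mu,\nu)$ depend on a global distribution $\mu\in\Delta$ and a local distribution $\nu\in\Delta$. The discount factor is $\gamma\in(0,1)$.

For a policy $\pi$ and $i=(x,a)$, the policy $\pi^i$ plays $a$ at $x$ and follows $\pi$ elsewhere. The algorithms keep one local distribution per pair, $m=(m^i)_{i\in I}\in\Delta^I$. Define the transition matrices and the Bellman operator
\begin{align*}
P_{\pi,\mu,m}(x,\cdot)&=\sum_a\pi(a|x)\,p(\cdot|x,a,\mu,m^{(x,a)}),\\
P^i_{\pi,\mu,m}(x,\cdot)&=\sum_a\pi^i(a|x)\,p(\cdot|x,a,\mu,m^i),\\
(\B_{\mu,m}Q)(i)&=f(i,\mu,m^i)+\gamma\sum_y p(y|i,\mu,m^i)\min_aQ(y,a).
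\end{align*}
Fix $\phi>0$ and let $\pi_Q(a|x)\propto e^{-\phi Q(x,a)}$. For $\theta=(\mu,Q,m)$, we write $P_\theta$ and $P^i_\theta$ for the matrices with $\pi=\pi_Q$. We call $\mu$, $Q$ and the $m^i$ the \emph{blocks} of $\theta$. Their \emph{drifts} are
\[
\mathcal P(\theta)=\mu P_\theta-\mu,\qquad
\mathcal T(\theta)=\B_{\mu,m}Q-Q,\qquad
\mathcal P^i(\mu,Q,m^i)=m^iP^i_\theta-m^i .
\]
In AFLZ the pair indexing the local distribution in $\mathcal P$ is left unspecified. We follow line 5 of their Algorithm 1. The convergence proof is the same if a fixed pair is used.

\subsection{MFCG Definition}

Let $\mu^{\pi,\mu}$ be the distribution $\nu$ that is stationary for the kernel $\sum_a\pi(a|x)p(\cdot|x,a,\mu,\nu)$ (see Proposition \ref{prop:fast}). Let $V^\pi_\mu$ be the expected discounted cost of $\pi$, from a given initial law, with $p$ and $f$ evaluated at $(\mu,\mu^{\pi,\mu})$.

\begin{definition}
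Let $\mu=\mu^{\pi,\mu}$. The pair $(\pi,\mu)$ is an \emph{MFCG solution} if $\pi$ minimizes $\pi'\mapsto V^{\pi'}_\mu$. It is a \emph{Bellman solution} if $\pi$ is pure and $\pi(x)$ minimizes $Q(x,\cdot)$ for every $x$, where $Q=\B_{\mu,m}Q$ and $m^i=\mu^{\pi^i,\mu}$.
\end{definition}

These notions correspond to Definition 2.1 and to equation (3) of AFLZ.

\section{Algorithms and Multiscale Learning Rates}\label{sec:algos}

\subsection{Full Algorithm}

There is a main agent $X_n$ and an auxiliary agent $X^i_n$ for each $i\in I$. Given the past, they move independently:
\[
A_n\sim\pi_{Q_n}(\cdot|X_n),\quad
X_{n+1}\sim p(\cdot|X_n,A_n,\mu_n,m_n^{(X_n,A_n)}),\quad
X^i_{n+1}\sim P^i_{\theta_n}(X^i_n,\cdot).
\]
The updates of $\theta_n=(\mu_n,Q_n,m_n)$ are
\begin{equation}\label{eq:full}
\begin{aligned}
m^i_{n+1}&=m^i_n+\beta^i_n\big(\dirac(X^i_{n+1})-m^i_n\big),\\
Q_{n+1}(i)&=Q_n(i)+b^Q_{n,i}\big(f(i,\mu_n,m^i_n)+\gamma\min_aQ_n(X_{n+1},a)-Q_n(i)\big),\\
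\mu_{n+1}&=\mu_n+\beta_n\big(\dirac(X_{n+1})-\mu_n\big),
\end{aligned}
\end{equation}
where $b^Q_{n,i}=0$ outside the event $E_{n,i}=\{(X_n,A_n)=i,\ X^i_n=X_n\}$. The learning rates are inputs.

\subsection{Synchronous Algorithm with Stochastic Approximation}

Here the rates in \eqref{eq:full} are replaced by deterministic sequences $\rho^m_n,\rho^Q_n,\rho^\mu_n$. Each step starts from fresh states, drawn from $\mu_n$ and the $m^i_n$. Every entry $Q_n(i)$ is updated, with a successor state drawn from $p(\cdot|i,\mu_n,m^i_n)$.

\subsection{Idealized Three-timescale Algorithm}

Replacing the synchronous increments by their conditional means gives
\begin{equation}\label{eq:ideal}
m^i_{n+1}=m^i_n+\rho^m_n\mathcal P^i(\mu_n,Q_n,m^i_n),\quad
Q_{n+1}=Q_n+\rho^Q_n\mathcal T(\theta_n),\quad
\mu_{n+1}=\mu_n+\rho^\mu_n\mathcal P(\theta_n).
\end{equation}

We take all rates in $[0,1]$. This loses nothing, since they tend to zero and the initial values are arbitrary. Every update is then a convex combination, so in all three algorithms $\theta_n$ stays in the compact set
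\[
K=\Delta\times[-R,R]^I\times\Delta^I,\qquad R=\max\big(\|Q_0\|_\infty,\ \|f\|_\infty/(1-\gamma)\big).
\]

\section{Convergence: Three-timescale Approach}\label{sec:conv}

\subsection{Convergence of the Idealized Three-timescale Algorithm}

Let $c_{min}$ be the infimum of all transition probabilities, and put $c=|\X|c_{min}$.

\begin{assumption}[AFLZ, Assumptions 4.1 and 4.5]\label{as:model}
The functions $f$ and $p$ are Lipschitz in each of $\mu$ and $\nu$ for the $\ell^1$ norm, with constants $L_f$ and $L_p$, and $2L_p<c$.
\end{assumption}

A zero $\bar z\in Z$ of a continuous field $h$ is a \emph{globally asymptotically stable equilibrium} (GASE) of $\dot z=h(z)$ in $Z$ if two conditions hold. Every solution $[0,\infty)\to Z$ tends to $\bar z$. For each $\varepsilon>0$ there is $\eta>0$ such that those starting within $\eta$ of $\bar z$ stay within $\varepsilon$ of it. Solutions need not be unique.

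\begin{proposition}\label{prop:fast}
Under Assumption \ref{as:model}, $\mu^{\pi,\mu}$ exists and is unique, and $\bar m^i(\mu,Q):=\mu^{\pi_Q^i,\mu}$ is a GASE of $\dot\nu=\mathcal P^i(\mu,Q,\nu)$ in $\Delta$.
\end{proposition}

\begin{proof}
Let $P,P'$ be stochastic matrices with entries at least $c_{min}$, and let $\nu,\nu'\in\Delta$. Subtracting $c_{min}$ from every entry of $P$ does not change $(\nu-\nu')P$, and leaves nonnegative rows of sum $1-c$. Hence
\begin{equation}\label{eq:doeblin}
\|\nu P-\nu'P'\|_1\le(1-c)\|\nu-\nu'\|_1+\max_x\|P(x,\cdot)-P'(x,\cdot)\|_1 .
\end{equation}
So $F(\nu)=\sum_{x,a}\nu(x)\pi(a|x)p(\cdot|x,a,\mu,\nu)$ is a contraction of $\Delta$ with ratio $q=1-c+L_p<1$. A solution of $\dot\nu=F(\nu)-\nu$ satisfies $\nu_{t+s}=(1-s)\nu_t+sF(\nu_t)+o(s)$, so its distance to the fixed point decays at least like $e^{-(1-q)t}$.
\end{proof}

\begin{assumption}[AFLZ, Assumptions 4.7 and 4.8]\label{as:gase}
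\leavevmode
\begin{enumerate}
\item[(a)] For each $\mu$, the ODE $\dot Q=\mathcal T(\mu,Q,\bar m(\mu,Q))$ has a GASE $\bar Q(\mu)$.
\item[(b)] With $\bar\theta(\mu)=\big(\mu,\bar Q(\mu),\bar m(\mu,\bar Q(\mu))\big)$, the ODE $\dot\mu=\mathcal P(\bar\theta(\mu))$ has a GASE $\mu^\phi$ in $\Delta$.
\end{enumerate}
\end{assumption}

As the fixed point of a Bellman operator, $\bar Q(\mu)$ lies in $[-R,R]^I$. The limit of the algorithms will be $\theta^\phi=(\mu^\phi,Q^\phi,m^\phi):=\bar\theta(\mu^\phi)$.

A \emph{clock} is a positive sequence $\rho$ with $\rho_n\to0$ and $\sum_n\rho_n=\infty$. Clocks $\rho^m,\rho^Q,\rho^\mu$ are \emph{separated} if $\rho^\mu_n=o(\rho^Q_n)$ and $\rho^Q_n=o(\rho^m_n)$.

\begin{assumption}[AFLZ, Assumption 4.9]\label{as:rates}
The sequences $\rho^m,\rho^Q,\rho^\mu$ are deterministic, square summable, separated clocks.
\end{assumption}

For a clock $\rho$, put $t_n=\sum_{k<n}\rho_k$ and call $W(s,T)=\{n:s\le t_n<s+T\}$ a \emph{window} of length $T$. A sequence $b_n\ge0$ \emph{keeps pace} with $\rho$ if
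\begin{equation}\label{eq:pace}
\lim_{s\to\infty}\sum_{n\in W(s,T)}b_n=T\qquad\text{for every }T>0.
\end{equation}
This holds for $b=\rho$, and therefore whenever $\sum_n(b_n-\rho_n)$ converges.

\begin{lemma}\label{lem:key}
Let $Y,Z$ be compact subsets of Euclidean spaces, and let $h=\sum_jh_j$ be a finite sum of continuous functions on $Y\times Z$. Suppose that $\dot z=h(y,z)$ has a GASE $\bar z(y)$ in $Z$ for every $y\in Y$. Let $\rho$ be a clock and let $(y_n,z_n)\in Y\times Z$ satisfy
\begin{equation}\label{eq:rec}
z_{n+1}=z_n+\sum_jb_{n,j}\big(h_j(y_n,z_n)+o(1)\big)+e_n,
\end{equation}
where each $(b_{n,j})_n$ keeps pace with $\rho$ and $\sum_ne_n$ converges. Suppose also that
\begin{equation}\label{eq:slow}
\lim_{s\to\infty}\sum_{n\in W(s,T)}|y_{n+1}-y_n|=0\qquad\text{for every }T>0.
\end{equation}
Then $\bar z$ is continuous and $z_n-\bar z(y_n)\to0$.
\end{lemma}

\begin{proof}
The graph of $\bar z$ is the zero set of $h$, which is compact, so $\bar z$ is continuous. It is therefore enough to show that $z=\bar z(y)$ whenever $(y_{n_k},z_{n_k})\to(y,z)$.

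We first find a solution through $z$ that is defined on all of $\mathbb R$. Let $u_k(t)=z_n$, where $n$ is the first index with $t_n\ge t_{n_k}+t$. For $s<t$, the difference $u_k(t)-u_k(s)$ is the sum of the increments \eqref{eq:rec} over $W_k=W(t_{n_k}+s,t-s)$. By \eqref{eq:pace} and the Cauchy criterion for $\sum e_n$, the oscillation of $u_k$ on $[s,t]$ is at most $C(t-s)+o(1)$ as $k\to\infty$, with $C=\sum_j\max|h_j|$. Pass to a subsequence along which $u_k$ converges at every rational. It then converges locally uniformly to a Lipschitz path $u:\mathbb R\to Z$ with $u(0)=z$. On $W_k$ we have $z_n=u_k(t_n-t_{n_k})$, and $y_n\to y$ uniformly by \eqref{eq:slow}. Thus
\[
u(t)-u(s)=\lim_k\sum_j\sum_{n\in W_k}b_{n,j}\,h_j\big(y,u(t_n-t_{n_k})\big)=\int_s^th(y,u(r))\,dr .
\]
Indeed, by \eqref{eq:pace} such weighted sums converge to the integral for step functions, and hence for continuous functions.

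We now use the past of $u$. By Arzel\`a--Ascoli, a subsequence of the shifts $u(\cdot-\ell)$, $\ell\in\mathbb N$, converges locally uniformly to a solution $v$ in $Z$. Take $\varepsilon$ and $\eta$ as in the definition of a GASE. For some $T$ we have $|v(T)-\bar z(y)|<\eta$, so $|u(T-\ell)-\bar z(y)|<\eta$ for some $\ell>T$. Stability gives $|u(0)-\bar z(y)|\le\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{definition}\label{def:balanced}
A sequence $\theta_n\in K$ is \emph{balanced} if there are separated clocks $\rho^m,\rho^Q,\rho^\mu$ such that each block $z$ satisfies
\begin{equation}\label{eq:block}
z_{n+1}=z_n+\sum_jb_{n,j}\big(h_j(\theta_n)+M_{n+1,j}\big),
\end{equation}
with a finite sum over $j$ and the following properties.
\begin{enumerate}
\item[(i)] The $h_j$ are continuous and add up to the drift of the block. For the block $m^i$ they depend only on $(\mu,Q,m^i)$.
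\item[(ii)] Each $(b_{n,j})_n$ keeps pace with the clock of the block.
\item[(iii)] The $M_{n,j}$ are bounded, and each series $\sum_nb_{n,j}M_{n+1,j}$ converges.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:model} and \ref{as:gase}, every balanced sequence converges to $\theta^\phi$. In particular, under Assumption \ref{as:rates} the idealized algorithm \eqref{eq:ideal} converges to $\theta^\phi$.
\end{theorem}

\begin{proof}
Let $\rho'=o(\rho)$ be two of the clocks, and let $T,\varepsilon>0$. Every late enough $\rho$-window of length $T$ lies in a late $\rho'$-window of length $\varepsilon$. The increments of a block with clock $\rho'$ are $O(\sum_jb_{n,j})$, so their norms add up to $O(\varepsilon)$ there. Hence each block satisfies \eqref{eq:slow} for every faster clock. We apply Lemma \ref{lem:key} three times.

First take $y=(\mu,Q)$ and $z=m^i$. By Proposition \ref{prop:fast} the lemma applies, so $\bar m$ is continuous and $m_n-\bar m(\mu_n,Q_n)\to0$.

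Next take $y=\mu$ and $z=Q$. Uniform continuity gives $h_j(\theta_n)=h_j(\mu_n,Q_n,\bar m(\mu_n,Q_n))+o(1)$. By Assumption \ref{as:gase}(a) the lemma applies, so $\bar Q$ is continuous and $Q_n-\bar Q(\mu_n)\to0$. Thus $\bar\theta$ is continuous and $\theta_n-\bar\theta(\mu_n)\to0$.

Finally take $z=\mu$, with $Y$ a single point. Now $h_j(\theta_n)=h_j(\bar\theta(\mu_n))+o(1)$, and Assumption \ref{as:gase}(b) gives $\mu_n\to\mu^\phi$. Hence $\theta_n\to\theta^\phi$.

The iteration \eqref{eq:ideal} is balanced, with one term per block, $b=\rho$ and $M=0$.
\end{proof}

We turn to the accuracy of the limit. Let $\alpha^*(\cdot|x)$ be uniform on the minimizers of $Q^\phi(x,\cdot)$. When they are unique, this is the pure policy of AFLZ, Definition 4.13. The action gap $\delta(\phi)$ is the least positive value of $Q^\phi(x,a)-\min_{a'}Q^\phi(x,a')$, or $\infty$ if there is none.

On $\Delta\times\Delta^I$, let $d$ be the largest $\ell^1$ distance between corresponding components, and put $\Phi_\pi(\mu,m)=\big(\mu P_{\pi,\mu,m},(m^iP^i_{\pi,\mu,m})_i\big)$. By \eqref{eq:doeblin},
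\begin{equation}\label{eq:joint}
d(\Phi_\pi w,\Phi_{\pi'}w')\le(1-c+2L_p)\,d(w,w')+\max_x\|\pi(\cdot|x)-\pi'(\cdot|x)\|_1 .
\end{equation}
So $\Phi_{\alpha^*}$ has a unique fixed point $(\mu^*,m^*)$. Let $Q^*$ be the fixed point of the $\gamma$-contraction $\B_{\mu^*,m^*}$.

\begin{theorem}\label{th:accuracy}
Let Assumptions \ref{as:model} and \ref{as:gase} hold, and put $\varepsilon_\phi=4(|\A|-1)e^{-\phi\delta(\phi)}/(c-2L_p)$. For every $i$,
\[
\|m^{\phi,i}-m^{*,i}\|_1+\|\mu^\phi-\mu^*\|_1\le\varepsilon_\phi,\qquad
\|Q^\phi-Q^*\|_\infty\le\frac{L_f+\frac{\gamma}{1-\gamma}L_p\|f\|_\infty}{1-\gamma}\,\varepsilon_\phi .
\]
\end{theorem}

\begin{proof}
At each state, $\pi_{Q^\phi}$ gives equal mass to the minimizers and total mass at most $(|\A|-1)e^{-\phi\delta(\phi)}$ to the other actions. Its $\ell^1$ distance to $\alpha^*$ is twice that total. Since $(\mu^\phi,m^\phi)$ is fixed by $\Phi_{\pi_{Q^\phi}}$, \eqref{eq:joint} shows that its distance $d_0$ to $(\mu^*,m^*)$ is at most $\varepsilon_\phi/2$. This gives the first bound. Subtracting the two Bellman equations gives
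\[
\|Q^\phi-Q^*\|_\infty\le\gamma\|Q^\phi-Q^*\|_\infty+2d_0\big(L_f+\gamma L_p\|Q^*\|_\infty\big),
\]
and $\|Q^*\|_\infty\le\|f\|_\infty/(1-\gamma)$ yields the second.
\end{proof}

The bounds in AFLZ have $|\A|^{3/2}$ in place of $|\A|-1$.

\begin{theorem}\label{th:bellman}
Suppose that, for all large $\phi$, Assumptions \ref{as:model} and \ref{as:gase} hold and $\alpha^*$ is pure. If $\liminf_{\phi\to\infty}\delta(\phi)>0$, then $(\alpha^*,\mu^*)$ is a Bellman solution for all large $\phi$, and $m^{*,(x,\alpha^*(x))}=\mu^*$ for every $x$.
\end{theorem}

\begin{proof}
By construction, $m^{*,i}=\mu^{(\alpha^*)^i,\mu^*}$. For $i=(x,\alpha^*(x))$ this is $\nu:=\mu^{\alpha^*,\mu^*}$, whatever $x$ is. So $\mu^*$ and $\nu$ are both stationary for $P_{\alpha^*,\mu^*,m^*}$, and they are equal by \eqref{eq:doeblin}. For large $\phi$, Theorem \ref{th:accuracy} gives $2\|Q^\phi-Q^*\|_\infty<\delta(\phi)$, so $\alpha^*(x)$ minimizes $Q^*(x,\cdot)$.
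\end{proof}

\subsection{Synchronous Stochastic Approximation}

We use martingale convergence in the following form \cite[Section 12.13]{Williams}. If $(M_n)$ is a bounded martingale difference sequence and $(b_n)$ is bounded and adapted, then $\sum_nb_nM_{n+1}$ converges almost surely on the event $\{\sum_nb_n^2<\infty\}$.

\begin{theorem}\label{th:sync}
Under Assumptions \ref{as:model}, \ref{as:gase} and \ref{as:rates}, the synchronous algorithm converges to $\theta^\phi$ almost surely.
\end{theorem}

\begin{proof}
Each update is that of \eqref{eq:ideal} with a bounded martingale difference added to the drift. The rates are square summable, so almost every path is balanced. Apply Theorem \ref{th:main}.
\end{proof}

\subsection{Stochastic Approximation in the Asynchronous Setting}

Let $\F_n$ be generated by the history up to the states at time $n$, and let $\GG_n$ also contain $A_n$.

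\begin{assumption}\label{as:async}
The rates of the distributions in \eqref{eq:full} have the form
\[
\beta_n=\mu_n(X_n)\,b^\mu_{n,X_n},\qquad \beta^i_n=m^i_n(X^i_n)\,b^i_{n,X^i_n},
\]
where $b^\mu_{n,x},b^i_{n,x}\in[0,1]$ are $\F_n$-measurable and vanish outside $\{X_n=x\}$ and $\{X^i_n=x\}$ respectively. The $b^Q_{n,i}$ are $\GG_n$-measurable. Almost surely, all the sequences $(b^i_{n,x})_n$, $(b^Q_{n,i})_n$, $(b^\mu_{n,x})_n$ are square summable and keep pace, respectively, with separated clocks $\rho^m,\rho^Q,\rho^\mu$, which may depend on the path.
\end{assumption}

\begin{theorem}\label{th:async}
Under Assumptions \ref{as:model}, \ref{as:gase} and \ref{as:async}, the full algorithm \eqref{eq:full} converges to $\theta^\phi$ almost surely.
\end{theorem}

\begin{proof}
The update of $\mu_n$ is \eqref{eq:block} with $j=x\in\X$, steps $b^\mu_{n,x}$, and
\[
h_x(\theta)=\mu(x)\big(P_\theta(x,\cdot)-\mu\big),\qquad
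M_{n+1,x}=\mu_n(x)\big(\dirac(X_{n+1})-P_{\theta_n}(X_n,\cdot)\big).
\]
Here $\sum_xh_x=\mathcal P$, and $M$ is a bounded martingale difference for $(\F_n)$. The same holds for $m^i_n$, with $X^i_n$ and $P^i_\theta$. For $Q_n$, split $\mathcal T$ into its coordinates $j=i\in I$. The noise in coordinate $i$ is $\gamma\min_aQ_n(X_{n+1},a)$ minus its conditional mean given $\GG_n$, a bounded martingale difference for $(\GG_n)$. So almost every path is balanced, and Theorem \ref{th:main} applies.
\end{proof}

Assumption \ref{as:async} can be met without knowing the model: each update uses all the clock time elapsed since the previous one. Given a clock $\rho$ and update events $E_n$, define the \emph{catch-up rates} by
\[
r_0=0,\qquad r_{n+1}=(r_n+\rho_n)\one_{E_n^c},\qquad b_n=\min(1,r_n+\rho_n)\one_{E_n}.
\]

\begin{proposition}\label{prop:catchup}
Let Assumptions \ref{as:model} and \ref{as:rates} hold. Take for $b^i_{n,x}$, $b^Q_{n,i}$, $b^\mu_{n,x}$ the catch-up rates with clocks $\rho^m,\rho^Q,\rho^\mu$ and events $\{X^i_n=x\}$, $E_{n,i}$, $\{X_n=x\}$. Then Assumption \ref{as:async} holds.
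\end{proposition}

\begin{proof}
For $n\ge1$, each of these events satisfies
\begin{equation}\label{eq:kappa}
\mathbb P(E_n\mid\GG_{n-1})\ge\kappa:=c_{min}^2e^{-2\phi R}/|\A|>0 .
\end{equation}
Since $r_n$ is $\GG_{n-1}$-measurable, $\|r_{n+1}\|_{L^2}\le\sqrt{1-\kappa}\,(\|r_n\|_{L^2}+\rho_n)$. So $\|r_n\|_{L^2}$ is bounded by the convolution of $\rho$ with a geometric sequence, and $\sum_nr_n^2<\infty$ almost surely. Hence $b$ is square summable, and eventually $r_n+\rho_n\le1$. From then on $b_n-\rho_n=r_n-r_{n+1}$, so $\sum_n(b_n-\rho_n)$ converges.
\end{proof}

\section{Two Counterexamples}\label{sec:examples}

\subsection{The Learning Rates in Theorem 4.24 of AFLZ}

AFLZ take $\beta^i_n=(1+N_n(X^i_n,A^i_n))^{-\omega}$ with $\frac12<\omega<1$, where $A^i_n$ is the action of agent $i$ and $N_n$ counts the visits to a pair up to time $n$. Transitions out of rare states then receive too much weight.

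Let $\X=\{0,1\}$, with one action, $f=0$, $p(1|0)=\frac14$ and $p(1|1)=\frac12$. Assumptions \ref{as:model} and \ref{as:gase} hold, since $L_p=0$ and each ODE has the form $\dot z=F(z)-z$ with $F$ a contraction. Every agent follows the same Markov chain, with stationary law $\sigma=(\frac23,\frac13)$, and $m^{\phi,i}=\sigma$. Whichever agent's visits are counted, $\beta^i_n=(1+n)^{-\omega}\big(\sigma(X^i_n)^{-\omega}+o(1)\big)$. Summing \eqref{eq:full} gives
\[
m^i_N(1)-m^i_0(1)=\sum_{n<N}\beta^i_n\big(X^i_{n+1}-m^i_n(1)\big).
\]
Divide by $\sum_{n<N}(1+n)^{-\omega}$. The left side tends to $0$. On the event $\{m^i_n\to\sigma\}$, the ergodic theorem and summation by parts show that the right side tends almost surely to
\[
\sum_x\sigma(x)^{1-\omega}\big(p(1|x)-\tfrac13\big)=\frac{3^\omega-(3/2)^\omega}{18}>0 .
\]
So convergence to $\theta^\phi$ has probability zero.

The other two rates play no role, so this applies to the polynomial rates of Section 3.1 of AFLZ. It also applies to the rates $1/(n+1)$ for $Q$ and $1/((n+2)\log(n+2))$ for $\mu$, with which their Assumptions 4.9 and 4.19--4.22 all hold. The ratios in their Assumption 4.21 tend to $1$ because $N_n(x)/n\to\sigma(x)$.

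\subsection{The Best Response in Theorem 4.16 of AFLZ}

That theorem asserts that $(\alpha^*,\mu^*)$ is an MFCG solution, under the hypotheses of Theorem \ref{th:bellman} and the hypothesis that the MFCG has a unique solution, which is pure. Take $\X=\A=\{0,1\}$, the uniform initial law, and
\[
p(1|0,a)=\frac{1+a}4,\qquad p(1|1,a)=\frac12,\qquad f(x,a,\mu,\nu)=a+16\,x\,\nu(0).
\]
A policy with $u=\pi(1|0)$ and $v=\pi(1|1)$ has stationary mass $2/(3+u)$ at $0$. Its cost $V$ is smooth in $(\gamma,u,v)$ and equals $\frac{u+v}2+\frac{16}{3+u}$ at $\gamma=0$, where $\partial_uV\le-\frac12$ and $\partial_vV=\frac12$. Fix $\gamma\in(0,\frac1{20}]$ so small that these signs persist on $[0,1]^2$. Nothing depends on $\mu$, so the MFCG has the unique, pure solution $(u,v)=(1,0)$.

Put $D(Q)=Q(0,1)-Q(0,0)$. The ODE of Assumption \ref{as:gase}(a) is $\dot Q=F(Q)-Q$, where
\[
F(Q)(x,a)=a+x\,g(D(Q))+\gamma\sum_yp(y|x,a)\min_{a'}Q(y,a'),\qquad g(s)=\frac{32}{3+(1+e^{\phi s})^{-1}} .
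\]
We have $\|F(Q)\|_\infty\le12+\gamma\|Q\|_\infty$ and $D(F(Q))=1+\frac\gamma4\big(\min_aQ(1,a)-\min_aQ(0,a)\big)$. Hence every solution enters and stays in the convex set $S=\{\|Q\|_\infty\le13,\ D(Q)\ge\frac12\}$, which $F$ maps into its interior. For $s\ge\frac12$ we have $|g'(s)|\le\frac{32}9\phi e^{-\phi/2}\le3$. So $F$ is a $(\frac12+\gamma)$-contraction of $S$ for the norm $\max(\|Q\|_\infty,6|D(Q)|)$, and Assumption \ref{as:gase}(a) holds for every $\phi$. Part (b) holds because $P_{\bar\theta(\mu)}$ is a constant positive matrix.

Finally, $Q^\phi(0,1)-Q^\phi(0,0)\ge\frac12$ and $Q^\phi(1,1)-Q^\phi(1,0)=1$. Thus $\delta(\phi)\ge\frac12$ and all the hypotheses hold, but $\alpha^*$ is the policy $(u,v)=(0,0)$.

\begin{thebibliography}{}

\bibitem[An et~al., 2024]{ALWX}
An, J., Lu, J., Wu, Y., and Xiang, Y. (2024).
Why does the two-timescale Q-learning converge to different mean field solutions? A unified convergence analysis.
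{\em arXiv:2404.04357}.

\bibitem[Angiuli et~al., 2022]{AFL}
Angiuli, A., Fouque, J.-P., and Lauri\`ere, M. (2022).
Unified reinforcement Q-learning for mean field game and control problems.
{\em Mathematics of Control, Signals, and Systems}, 34:217--271.

\bibitem[Angiuli et~al., 2023a]{ADFLL}
Angiuli, A., Detering, N., Fouque, J.-P., Lauri\`ere, M., and Lin, J. (2023a).
Reinforcement learning algorithm for mixed mean field control games.
{\em Journal of Machine Learning}, 2:108--137.

\bibitem[Angiuli et~al., 2023b]{AFLZ23}
Angiuli, A., Fouque, J.-P., Lauri\`ere, M., and Zhang, M. (2023b).
Convergence of multiscale reinforcement Q-learning algorithms for mean field game and control problems.
{\em arXiv:2312.06659}.

\bibitem[Angiuli et~al., 2024]{AFLZ}
Angiuli, A., Fouque, J.-P., Lauri\`ere, M., and Zhang, M. (2024).
Analysis of multiscale reinforcement Q-learning algorithms for mean field control games.
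{\em arXiv:2405.17017}.

\bibitem[Bena\"im, 1996]{Benaim}
Bena\"im, M. (1996).
A dynamical system approach to stochastic approximations.
{\em SIAM Journal on Control and Optimization}, 34(2):437--472.

\bibitem[Benveniste et~al., 1990]{BMP}
Benveniste, A., M\'etivier, M., and Priouret, P. (1990).
{\em Adaptive Algorithms and Stochastic Approximations}. Springer.

\bibitem[Borkar, 1997]{Borkar97}
Borkar, V.~S. (1997).
Stochastic approximation with two time scales.
{\em Systems \& Control Letters}, 29(5):291--294.

\bibitem[Borkar, 1998]{Borkar98}
Borkar, V.~S. (1998).
Asynchronous stochastic approximations.
{\em SIAM Journal on Control and Optimization}, 36(3):840--851. Erratum, 38(2):662--663, 2000.

\bibitem[Deb and Bhatnagar, 2021]{DB}
Deb, R. and Bhatnagar, S. (2021).
$N$-timescale stochastic approximation: stability and convergence.
{\em arXiv:2112.03515}.

\bibitem[Konda and Borkar, 1999]{KB}
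Konda, V.~R. and Borkar, V.~S. (1999).
Actor-critic--type learning algorithms for Markov decision processes.
{\em SIAM Journal on Control and Optimization}, 38(1):94--123.

\bibitem[Kushner and Clark, 1978]{KC}
Kushner, H.~J. and Clark, D.~S. (1978).
{\em Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer.

\bibitem[Kushner and Yin, 2003]{KY}
Kushner, H.~J. and Yin, G.~G. (2003).
{\em Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition.

\bibitem[Langford et~al., 2009]{LLZ}
Langford, J., Li, L., and Zhang, T. (2009).
Sparse online learning via truncated gradient.
{\em Journal of Machine Learning Research}, 10:777--801.

\bibitem[Mahadevan et~al., 2026]{MCLZ}
Mahadevan, V., Chen, C., Liu, S.~D., and Zhang, S. (2026).
Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning.
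{\em arXiv:2605.31172}.

\bibitem[Williams, 1991]{Williams}
Williams, D. (1991).
{\em Probability with Martingales}. Cambridge University Press.

\bibitem[Yu et~al., 2024]{YWS}
Yu, H., Wan, Y., and Sutton, R.~S. (2024).
Asynchronous stochastic approximation with applications to average-reward reinforcement learning.
{\em arXiv:2409.03915}.

\end{thebibliography}

\appendix

\section{Tapering Rates for the Q-table}

Theorem \ref{th:async} also covers the tapering Q-rates of AFLZ, provided a common sequence is indexed by the number of updates actually made. We do not treat counters that include visits without an update.

Let Assumptions \ref{as:model} and \ref{as:rates} hold, and take $t_n$ and $W$ for the clock $\rho=\rho^Q$. Put
\[
N_i(n)=\sum_{k<n}\one_{E_{k,i}},\qquad b^Q_{n,i}=\rho_{N_i(n)}\one_{E_{n,i}},\qquad S_i(s,T)=\sum_{n\in W(s,T)}b^Q_{n,i}.
\]
For these counters, the hypotheses below are contained in Assumptions 4.20 and 4.21 of AFLZ, up to boundary terms that tend to zero. The observation that the ratios must tend to $1$ is due to \cite{Borkar98}; see also \cite{YWS}.

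\begin{proposition}
Suppose that $\rho$ is eventually nonincreasing, and that $\sup_k\rho_{\lfloor\xi k\rfloor}/\rho_k<\infty$ and $t_{\lfloor\xi k\rfloor}/t_k\to1$ for every $\xi\in(0,1)$. Suppose that for all $i,j,T$, almost surely, $\liminf_nN_i(n)/n>0$ and $S_i(s,T)/S_j(s,T)$ has a limit as $s\to\infty$. Then, almost surely, the sequences $(b^Q_{n,i})_n$ are square summable and keep pace with a common clock $\rho'$, and $\rho^m,\rho',\rho^\mu$ are separated.
\end{proposition}

\begin{proof}
For large $n$ we have $\rho_n\one_{E_{n,i}}\le b^Q_{n,i}\le C\rho_n$, which gives square summability. The series $\sum_n\rho_n\big(\one_{E_{n,i}}-\mathbb P(E_{n,i}|\GG_{n-1})\big)$ converges, so \eqref{eq:kappa} gives $\liminf_sS_i(s,T)\ge\kappa T$.

Note that $\sum_{k<n}b^Q_{k,i}=t_{N_i(n)}$ and $t_{N_i(n)}/t_n\to1$. The Stolz--Ces\`aro theorem, applied to the consecutive windows $W(kT,T)$, shows that the limit of $S_i/S_j$ is $1$. So almost surely $S_i(s,T)-S_j(s,T)\to0$ for all rational $T$. Since $b^Q_{n,i}\le C\rho_n$, this holds locally uniformly in $T$.

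Fix $j$ and put $\rho'_n=b^Q_{n,j}+(\rho_n\rho^\mu_n)^{1/2}$. This is a clock with $\rho^\mu=o(\rho')$ and $\rho'=O(\rho)$. By the lower bound on $S_j$, the late $\rho'$-windows of a given length are $\rho$-windows of bounded length. The sum of $b^Q_{n,i}-\rho'_n$ over them therefore tends to zero.
\end{proof}

\section{Unweighted Updates Along Trajectories}

Suppose the agents follow their trajectories, but the weights in Assumption \ref{as:async} are omitted. The noise around $\mathcal P$ is then no longer a martingale difference, and the mean drift of $\mu_n$ becomes $\inv(P_\theta)-\mu$, where $\inv(P)$ is the stationary law of $P$. We use the Poisson equation as in \cite{BMP}.

\begin{proposition}
Let Assumptions \ref{as:model}, \ref{as:gase} and \ref{as:rates} hold. In \eqref{eq:full}, let $\beta^i_n=\rho^m_n$ and $\beta_n=\rho^\mu_n$ be nonincreasing. Update $Q$ synchronously, or with rates as in Assumption \ref{as:async} whose clock is separated from $\rho^m$ and $\rho^\mu$. If $\mu^\phi$ is a GASE of $\dot\mu=\inv(P_{\bar\theta(\mu)})-\mu$, then $\theta_n\to\theta^\phi$ almost surely.
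\end{proposition}

\begin{proof}
Write $\rho=\rho^\mu$, $P_n=P_{\theta_n}$ and $\dirac_n=\dirac(X_n)$, and let $\Pi_n$ have all rows equal to $\inv(P_n)$. The matrix $Z_n=(\mathrm{Id}-P_n+\Pi_n)^{-1}$ is a continuous function of $\theta_n\in K$, and $(\mathrm{Id}-P_n)Z_n=\mathrm{Id}-\Pi_n$. With $H_n=\rho_nP_nZ_n$,
\[
\rho_n\big(\dirac_{n+1}-\inv(P_n)\big)=\rho_n(\dirac_{n+1}-\dirac_nP_n)Z_n+(\dirac_nH_n-\dirac_{n+1}H_{n+1})+\dirac_{n+1}(H_{n+1}-H_n).
\]
The first term gives a convergent martingale, and the second telescopes. The third is $O(\rho_n-\rho_{n+1})+o(\rho_n)$, because $\theta_{n+1}-\theta_n\to0$. So $\mu_n$ satisfies a recursion of the form \eqref{eq:rec} with drift $\inv(P_\theta)-\mu$. Likewise $m^i_n$ has drift $\inv(P^i_\theta)-m^i$. By \eqref{eq:doeblin}, $m^i\mapsto\inv(P^i_\theta)$ is an $(L_p/c)$-contraction, and its fixed point is $\bar m^i(\mu,Q)$. The three applications of Lemma \ref{lem:key} in the proof of Theorem \ref{th:main} now go through with these drifts.
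\end{proof}

With two states, the additional GASE hypothesis follows from Assumption \ref{as:gase}(b) by a time change, since $\mu P-\mu=(P(0,1)+P(1,0))(\inv(P)-\mu)$. We do not claim this for more states.

\end{document}
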